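# Sharp limits of multichannel seismic deconvolution for weak, rough reflectors under the earth Q model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combining $N$ seismic traces multiplies the signal-to-noise ratio (SNR) by $N$ when the layers are horizontal. We determine what replaces this law when the layers have unknown shape and are too weak to be seen in a local stack. We assume white Gaussian noise, a known zero-mean wavelet and quality factor $Q$, and separated reflectors of comparable strength whose horizons satisfy a known Hölder condition of exponent $\beta\le1$. For three-dimensional (3D) volumes, and for two-dimensional (2D) sections with $\beta<1$, we find up to constants both the number of traces needed to locate the reflectors and the minimax localization error. Further traces cannot reduce the order of this error. The gain has a phase transition at an explicit value of $\beta$. Below it, the polarity of a reflector is recovered together with its location. Above it, a sufficiently weak reflector can be located from data that do not determine its polarity. For horizons of bounded dip, the optimal gain in a volume grows as $N^{1/4}$ and the localization error is quadratic in the inverse SNR. In a section of any length that error is at least exponential, until it reaches the order of the time window.

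*Keywords:* Seismic inversion; Sparse reflectivity; Earth Q model; Multichannel recovery; Minimax bounds

## 1. Introduction

A reflection survey images the subsurface through the echoes of a short pulse. Each trace is a noisy superposition of pulses returned by layer boundaries. Absorption weakens and broadens these pulses as they travel [3], so a deep boundary may be invisible in every individual trace. It can then be recovered only because it extends across many traces.

Single-channel sparse deconvolution by $\ell_1$ minimization goes back to Taylor et al. [4]. Error bounds for separated spikes were given by Bendory et al. [5], and by Pereg and Cohen [2] for the time-variant pulses of the earth Q model. Multichannel methods add a model of lateral continuity, such as a Markov random field [6], which Heimer and Cohen [7] combine with dynamic programming.

Pereg, Cohen and Vassiliou [1] estimate each column of a 3D reflectivity from $N$ neighboring traces. Their aim is to overcome noise and attenuation without prescribing the geological structure, and they argue that 3D data call for 3D processing. Their error bound, which is proportional to $1/N$, concerns $N$ identical reflectivity columns. This leaves two questions. How much can neighboring traces contribute when the layers are not horizontal? And how much more does a volume reveal than a section?

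The closest theory concerns the detection of faint curves. Arias-Castro et al. [10] and Chatterjee and Zeitouni [11] bound the smallest detectable mean shift along an unknown planar lattice path. Clusters in higher dimensions are treated in [12], and faint image edges in [13]. In the models of [10–12] the signal is positive, so it survives averaging over an uncertain position. A seismic pulse oscillates, and such averaging cancels most of it. One must then decide how much of the phase any algorithm can use, at every frequency and every lateral scale.

We answer both questions for weak reflectors with Hölder horizons in white Gaussian noise, when the pulses and the parameters of the class are known. Let $d$ be the number of lateral dimensions, let $\beta\le 1$ with $\beta<d$ be the Hölder exponent, and let the pulse spectrum vanish to order $\nu\ge1$ at zero frequency. The optimal gain in SNR then grows as

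$$N^{\max\left\{1-\frac{(2\nu+1)\beta}{d},\ \frac12-\frac{\beta}{2d}\right\}},$$

with an additional factor $\sqrt{\log N}$ where the two exponents meet. We prove an upper bound for any number of separated reflectors of comparable strength, and a lower bound for all estimators. They match up to constants. We also show that the recoverability of polarity changes at the transition, and that for bounded dip a volume is exponentially more accurate than a section. We know of no earlier matching bounds for this problem.

Several ingredients are classical. Summing the energies of local stacks underlies semblance [8] and semi-coherent searches [9]. Weighted chi-square tests and the second moment method are standard in minimax testing [15]. Multiscale random paths were constructed in [14] and used for lower bounds in [10]. The role of higher moments under unknown shifts is familiar from multi-reference alignment [16]. The main new tool is Proposition 6. It integrates out a random surface one scale at a time, while keeping the cancellation of the oscillating pulse.

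Section 2 sets up the model. Section 3 gives the method and the theorems, Section 4 works out examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Signal model

### 2.1. Reflectivity model

Let $d=1$ for a section and $d=2$ for a volume. The available traces are indexed by a cube $U\subset\mathbb Z^d$ of $N$ points, which contains the target trace $u=0$. Nothing is assumed outside $U$, which may for instance lie within one fault block. We observe

$$y_u=\sum_{m=1}^K c_m(u)\,g_{h_m(u)}+w_u,\qquad u\in U. \tag{1}$$

Here $g_\tau$ is the pulse reflected at delay $\tau\in[0,T]$, and delays are measured in pulse widths. The $w_u$ are independent standard white Gaussian noises. The number $K\ge1$ of reflectors is unknown.

A horizon $h_m:U\to[0,T]$ is *admissible* if

$$|h_m(u)-h_m(v)|\le\left(\frac{\|u-v\|_\infty}{\xi}\right)^{\beta},\qquad 0<\beta\le1,\quad \xi\ge1. \tag{2}$$

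Thus a horizon moves by at most one pulse width over $\xi$ traces. The case $\beta=1$ is a bound on the dip, and smaller $\beta$ gives horizons that are flatter at large scales. Each amplitude $c_m(u)$ has a sign, its *polarity*, that does not depend on $u$, and

$$\sqrt\lambda\le|c_m(u)|\le A\sqrt\lambda .$$

Up to constants, $\lambda$ is the SNR of one reflection in one trace, and

$$\Lambda=\lambda\xi^d$$

is its SNR after stacking over a patch on which it is nearly horizontal. We study weak reflectors, meaning $\Lambda\le1$.

### 2.2. Earth Q model

We work in the frequency domain, in the real Hilbert space of functions $F\in L^2(\mathbb R)$ with $F(-k)=\overline{F(k)}$. The pulses are

$$g_\tau(k)=\phi(k)\,e^{-(\mathrm ik+\varepsilon|k|)\tau},\qquad \varepsilon\ge0,\quad \varepsilon T\le1. \tag{3}$$

The function $\phi$ is even and nonnegative. For some $\nu\in[1,A]$ it satisfies

$$\begin{aligned}&\phi(k)\le Ak^\nu e^{-k/A}&&(k>0),\\ &\phi(k)\ge k^\nu/A,\quad |\phi'(k)|\le Ak^{\nu-1},\quad |\phi''(k)|\le Ak^{\nu-2}&&(0<k\le1).\end{aligned} \tag{4}$$

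The choice $\varepsilon=0$ gives the time-invariant model.

The model of [1] has this form. Choose the time unit so that the dominant radial frequency is one. For $\omega>0$, a Ricker pulse reflected at time $t$ has spectrum proportional to

$$\omega^2e^{-\omega^2}\exp\{-(\mathrm i+\varepsilon)\omega^{1-\gamma}t\},\qquad \varepsilon=\frac1{2Q},\quad \gamma=\frac2\pi\arctan\varepsilon .$$

Consider a window beginning at any time $t_0\ge0$, and set

$$\sigma=1+\varepsilon t_0,\qquad t=t_0+\sigma\tau,\qquad k=\sigma\omega^{1-\gamma}.$$

Change variables unitarily from $\omega$ to $k$, and remove the known phase $e^{-\mathrm it_0k/\sigma}$. The noise stays white. Up to a factor of order one, the pulse becomes $\sigma^{-\nu-1/2}g_\tau$, with

$$\phi(k)=k^\nu\exp\{-(k/\sigma)^{2/(1-\gamma)}-(1-1/\sigma)k\},\qquad 2\nu+1=\frac5{1-\gamma}. \tag{5}$$

The exponent in (5) is at most $1-k/2$, as one sees by treating $\sigma\le2$ and $\sigma\ge2$ separately. On $(0,1]$ it is bounded together with its first two derivatives. Hence (4) holds with one absolute constant $A$ for all $Q\ge1$ and all $t_0$. The factor $\sigma^{-\nu-1/2}$ is absorbed in the amplitudes. Taking $T=2Q$ covers the window $[t_0,2t_0+2Q]$.

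## 3. Seismic 3D recovery

Assume $\beta<d$. This excludes only sections with $\beta=1$, which are treated in Section 3.3. For $\ell\ge1$ define

$$q=\frac d\beta-4\nu-1,\qquad \Psi(\ell)^2=\ell^{d-\beta}\Big(1+\int_1^\ell x^{\beta q-1}dx\Big). \tag{6}$$

Let $\ell_*\ge1$ solve $\Lambda\Psi(\ell_*)=1$, and put

$$r_*=\ell_*^{\beta},\qquad N_*=(\xi\ell_*)^d. \tag{7}$$

These will be the optimal localization error and the required number of traces. Let $I\ge0$ be the least integer such that

$$\sum_{0\le i\le I}2^{iq}\ge\frac12\sum_{0\le i\le\log_2r_*}2^{iq},$$

and set $\Delta_*=2^I$. We always have $\Delta_*\le r_*$. If $q<0$, then $\Delta_*\le2^{1/|q|}$ however weak the reflectors are. For bounded dip, $\Delta_*=1$.

The method has three steps. It uses a large constant $B$ and a small constant $c_1$, both fixed in Appendix A.

**Step 1: stack each frequency band over its own aperture.** Fix a nonzero smooth $\chi\ge0$ supported in $(1/2,1)$, and let

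$$f_{i,\tau}(k)=2^{i/2}\chi(2^i|k|)e^{-\mathrm ik\tau}.$$

Let $b_i$ be the largest power of two with $b_i-1\le\xi2^{(i-1)/\beta}$. For $0\le i\le I$, tile the traces by cubes $P$ of side $b_i$ and compute

$$X_{i,P,\tau}=b_i^{-d/2}\sum_{u\in P}\langle y_u,f_{i,\tau}\rangle,\qquad \tau\in2^i\mathbb Z .$$

**Step 2: add the energies.** Let $b$ be the power of two in $[B\xi\ell_*,2B\xi\ell_*)$, and define

$$\rho=(b/\xi)^\beta,\qquad x_i=\lambda b_i^d2^{-i(2\nu+1)},\qquad z_i=\frac{2^ix_i}{\rho},\qquad M=\sum_{i\le I}\Big(\frac b{b_i}\Big)^dx_iz_i .$$

Tile the traces by *blocks* $v$ of side $b$. A *cell* is a pair $(v,s)$ with $s\in\mathbb Z$. Mark the cell if

$$Z(v,s)=\sum_{i\le I}z_i\sum_{P\subset v}\ \sum_{\tau\in2^i\mathbb Z,\ |\tau-s\rho|\le2\rho}\big(X_{i,P,\tau}^2-\|f_{i,\tau}\|^2\big)\ \ge\ \frac{c_1M}2. \tag{8}$$

**Step 3: link the marked cells.** Orient the axes so that $U$ contains $U_j=\{0,\dots,2^jb-1\}^d$ for $0\le j\le j_1$, with $j_1$ as large as possible. All tilings above start at the origin. List the blocks of $U_j$, beginning at the origin, so that consecutive blocks are adjacent.

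A candidate $s\in\{0,\dots,\lceil T/\rho\rceil\}$ *passes test $j$* if these blocks can be given integer labels such that:

- the first label is $s$, and all labels are within $2^j$ of $s$;
- consecutive labels differ by at most $2$;
- at least half of the resulting cells are marked.

Output the *pick* $s\rho$ if $s$ passes all the tests $0,\dots,j_1$. Each test is a dynamic program, so the cost after filtering is polynomial in $N$ and $T$.

### 3.1. Recovery-error bounds for non-horizontal layers

At tolerance $r$, a reflector is *missed* if no pick lies within $r$ of $h_m(0)$. A pick is *spurious* if no $h_m(0)$ lies within $r$ of it.

Fix $\delta\in(0,1/2)$. The positive constants $c$ and $C$ below depend only on $A$, $\beta$ and $\delta$. In particular, they do not depend on $K$, $Q$, $\xi$ or the depth. The symbol $\asymp$ denotes equality up to constant factors.

**Theorem 1 (Recovery).** *Assume (1)–(4), $\beta<d$ and $\Lambda\le1$. Suppose that the reflectors in each trace are at least $C\Delta_*$ apart, and that*

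$$N\ge C\,N_*\log(2+T/r_*).$$

*Then, at tolerance $Cr_*$, the expected number of missed reflectors plus spurious picks is at most $\delta K$.*

*Proof.* See Appendix A. $\square$

The converse already holds for a single reflector of known, constant amplitude.

**Theorem 2 (Optimality).** *Assume (1)–(4), $\beta<d$, $\Lambda\le c$ and $T\ge r_*$. Let there be one reflector, with horizon $h$ and amplitude $\sqrt\lambda$. The following hold for all estimators, with suprema over admissible $h$.*

*(a) For every $N$,*
$$\sup_h\ \mathbb P\big(|\hat h-h(0)|>c\,r_*\big)\ge1-\delta .$$

*(b) If $T\ge Cr_*$ and $N\le c\,N_*\log(T/r_*)$, then*
$$\sup_h\ \mathbb P\big(|\hat h-h(0)|>\sqrt{Tr_*}\big)\ge1-\delta .$$

*(c) For every $N$, any estimate $\hat y$ of the noise-free trace $y^\circ=\sqrt\lambda\,g_{h(0)}$ satisfies*
$$\sup_h\ \frac{\mathbb E\|\hat y-y^\circ\|^2}{\|y^\circ\|^2}\ge1-\frac C{\lambda N_*},\qquad\text{where }\lambda N_*\ge c\,r_* .$$

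*Proof.* See Appendix B. $\square$

Parts (a) and (b) show that the tolerance and the number of traces in Theorem 1 are both of optimal order, including the logarithm. Part (c) shows that the $1/N$ decay of the squared error does not extend to this class. A weak reflector can be found, yet no estimate of its waveform is appreciably better than zero.

The condition $N\ge N_*$ can be written as $\lambda\,\mathcal G(N)\ge1$, where $\mathcal G(N)=\xi^d\Psi(N^{1/d}/\xi)$ for $N\ge\xi^d$. Thus $\mathcal G(N)$ is the optimal gain in SNR, apart from the logarithmic cost of searching a long window. Define

$$\beta_c=\frac d{4\nu+1},\qquad n=N/\xi^d .$$

Evaluating (6) for fixed $\beta$ and $\nu$ gives

$$\mathcal G(N)\asymp\xi^d\times\begin{cases}n^{1-(2\nu+1)\beta/d},&\beta<\beta_c,\\ n^{(d-\beta)/(2d)}\sqrt{1+\log n},&\beta=\beta_c,\\ n^{(d-\beta)/(2d)},&\beta>\beta_c.\end{cases} \tag{9}$$

Below $\beta_c$, most of the evidence comes from low frequencies stacked over wide apertures. Above $\beta_c$, it comes from the energy near the dominant frequency. As $\beta\to0$, the exponent tends to the value one of horizontal layers.

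### 3.2. Recovery of polarity

The two regimes also differ in what the data reveal. In the next theorem the constants depend in addition on a positive lower bound for $|\beta-\beta_c|$.

**Theorem 3 (Polarity).** *Assume (1)–(4).*

*(a) Let $\beta<\beta_c$. Under the hypotheses of Theorem 1, with reflectors at least $Cr_*$ apart, signs can be attached to the picks so that the expected number of non-spurious picks with the wrong sign is at most $\delta K$.*

*(b) Let $\beta_c<\beta<d$. For every $L\ge1$ there is $\Lambda_0>0$ with the following property. Suppose $\Lambda\le\Lambda_0$, $T\ge r_*$ and $N\le LN_*$, and let there be one reflector, of constant amplitude $\pm\sqrt\lambda$. Then every rule for deciding the sign errs with probability at least $1/2-\delta$, for some sign and some admissible horizon.*

*Proof.* See Appendix C. $\square$

Fix $T/r_*$ and take $L$ large. Then Theorems 1 and 3(b) apply to the same data: the reflector is located reliably, while its polarity can only be guessed.

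### 3.3. Sections with bounded dip

**Theorem 4 (Sections).** *Assume (1)–(4), $d=\beta=1$, $\Lambda\le c$ and $T\ge C$. Let there be one reflector, of amplitude $\sqrt\lambda$. For every $N$ and every estimator,*

$$\sup_h\ \mathbb P\Big(|\hat h-h(0)|>c\min\{T,e^{c/\Lambda}\}\Big)\ge1-\delta .$$

*Proof.* See Appendix B. $\square$

For a volume with bounded dip, Theorem 1 gives an error of order $\Lambda^{-2}$. A finite square of traces can therefore be exponentially more accurate than an arbitrarily long line. We do not claim that the exponent in Theorem 4 is optimal.

## 4. Examples

### 4.1. The Ricker wavelet

By (5), the transition is at $\beta_c=d(1-\gamma)/(9+\gamma)$. Without attenuation we have $\nu=2$, and the orders are as follows.

| Data | Horizons | Gain $\mathcal G/\xi^d$ | Localization error |
|---|---|---|---|
| Volume | $\beta<2/9$ | $n^{1-5\beta/2}$ | $\Lambda^{-\beta/(2-5\beta)}$ |
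| Volume | $2/9<\beta<1$ | $n^{(2-\beta)/4}$ | $\Lambda^{-2\beta/(2-\beta)}$ |
| Volume | bounded dip | $n^{1/4}$ | $\Lambda^{-2}$ |
| Section | $\beta<1/9$ | $n^{1-5\beta}$ | $\Lambda^{-\beta/(1-5\beta)}$ |
| Section | $1/9<\beta<1$ | $n^{(1-\beta)/2}$ | $\Lambda^{-2\beta/(1-\beta)}$ |
| Section | bounded dip | not determined here | at least $c\min\{T,e^{c/\Lambda}\}$ |

### 4.2. Dependence on depth

Suppose that the reflection time changes by at most $\theta\le1$ per trace, in the units of Section 2.2. Let $\lambda_0$ be the SNR that the reflection would have without attenuation. At depth $t_0$ the pulse width is $\sigma=1+t_0/(2Q)$, so $\xi=\sigma/\theta$ and $\lambda\asymp\lambda_0\sigma^{-2\nu-1}$.

In the range $\Lambda\le c$ and $r_*\le2Q$, the optimal travel-time error in a volume and the corresponding number of traces are

$$\sigma r_*\asymp\theta^4\lambda_0^{-2}\sigma^{4\nu-1},\qquad N_*\asymp\theta^6\lambda_0^{-4}\sigma^{8\nu-2}.$$

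For large $Q$ the two powers of $\sigma$ are close to $7$ and $14$. By comparison, a stack over a horizontal reflector reaches unit SNR with about $\lambda_0^{-1}\sigma^5$ traces.

## 5. Conclusions

We have determined, up to constants, the multichannel gain and the localization error for weak, separated reflectors with Hölder horizons and $\beta<d$, under the earth Q model with white Gaussian noise. An optimal method stacks each frequency band only as far as it stays coherent, and adds energies beyond that distance. The roughness of the horizons and the low-frequency content of the pulse decide which bands matter. They also decide whether polarity is recovered along with location.

The results are worst-case statements, and we have not optimized the constants or tested the method on field data. The method uses the parameters of the class and a neighborhood known to be free of faults. Adapting to these, and finding the number of traces needed for polarity above $\beta_c$, remain to be done.

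## Appendix A

In the appendices, $c$ and $C$ may change from line to line. They do not depend on the free parameters, such as $B$, until those have been fixed.

**Lemma 5.** *Call a cell $(v,s)$ occupied if $s$ is a nearest integer to $h_m(u_v)/\rho$ for some $m$, where $u_v$ is the corner of $v$ closest to the origin. Call it empty if $|h_m(u)-s\rho|\ge3\rho$ for all $m$ and all $u\in v$. Assume the separation in Theorem 1, and let $p>0$. For a suitable $c_1$ and all sufficiently large $B$, an occupied cell is marked with probability at least $1-p$, and an empty cell with probability at most $p$.*

*Proof.* For $i\ge0$ and $h\in[0,T]$,

$$\langle f_{i,\tau},g_h\rangle=2^{1+i/2}\int_0^\infty\chi(2^ik)\phi(k)e^{-\varepsilon kh}\cos(k(\tau-h))\,dk .$$

If $|\tau-h|\le2^i$, the cosine exceeds $1/2$ on the support of the integrand. For general $\tau$ we integrate by parts twice. Using (4) and $\varepsilon h\le1$, we obtain

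$$\begin{aligned}\langle f_{i,\tau},g_h\rangle&\ge c\,2^{-i(\nu+1/2)}&&\text{if }|\tau-h|\le2^i,\\ |\langle f_{i,\tau},g_h\rangle|&\le C\,2^{-i(\nu+1/2)}\big(1+2^{-i}|\tau-h|\big)^{-2}&&\text{for all }\tau.\end{aligned} \tag{10}$$

*Means.* The mean of $Z(v,s)$ is the sum of $z_i(\mathbb EX_{i,P,\tau})^2$ over the terms of (8).

Suppose the cell is occupied by reflector $m$. On a cube $P\subset v$ of side $b_i$, the horizon $h_m$ varies by at most $2^{i-1}$. Hence some $\tau\in2^i\mathbb Z$ with $|\tau-s\rho|\le2\rho$ is within $2^i$ of $h_m(u)$ for every $u\in P$.

If the separation is at least $C_02^I$, then by (10) the other reflectors contribute at most $CC_0^{-2}\sqrt\lambda\,2^{-i(\nu+1/2)}$ to each trace at this $\tau$. For large $C_0$ this is less than half the contribution of reflector $m$, whose sign is constant on $P$. Therefore $(\mathbb EX_{i,P,\tau})^2\ge c_1x_i$, which defines $c_1$. Summing over $P$ and $i$ gives

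$$\mathbb EZ\ge c_1M .$$

In an empty cell, every $\tau$ in (8) is at least $\rho$ away from all the reflectors. Summing (10) over the separated reflectors gives $|\mathbb EX_{i,P,\tau}|\le C\sqrt{x_i}\,2^i/\rho$. There are at most $5\rho/2^i$ values of $\tau$, so

$$\mathbb EZ\le CM\,2^I/\rho\le CB^{-\beta}M .$$

*Variances.* Different bands have disjoint supports, and the exponentials $e^{-\mathrm ik\tau}$, $\tau\in2^i\mathbb Z$, are orthogonal on $|k|\le\pi2^{-i}$. By Bessel's inequality, the covariance matrix $\Sigma$ of the variables $X_{i,P,\tau}$ has norm at most $C$.

Let $\mu$ be their mean vector and $D$ the diagonal matrix of the weights $z_i$. Then

$$\operatorname{tr}D^2\le\sum_{i\le I}z_i^2(b/b_i)^d\,5\rho/2^i=5M .$$

In particular, every weight is at most $\sqrt{5M}$. The variance formula for Gaussian quadratic forms now gives

$$\operatorname{Var}Z=2\operatorname{tr}(D\Sigma D\Sigma)+4\mu^{\mathsf T}D\Sigma D\mu\le C\big(M+\sqrt M\,\mathbb EZ\big).$$

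Finally, $b_i\asymp\xi2^{i/\beta}$. By (6) and the definition of $I$,

$$M\asymp\Lambda^2(B\ell_*)^{d-\beta}\sum_{i\le I}2^{iq}\asymp B^{d-\beta}\Lambda^2\Psi(\ell_*)^2=B^{d-\beta}.$$

For large $B$, Chebyshev's inequality bounds both error probabilities by $C/\sqrt M\le p$. $\square$

**Proof of Theorem 1.** Test $j$ involves $n_j=2^{jd}$ blocks, and marks in different blocks are independent.

For reflector $m$, label each block by a nearest integer to $h_m(u_v)/\rho$. By (2), these labels satisfy the first two conditions of every test. By Lemma 5, the third condition fails in test $j$ with probability at most $(2\sqrt p)^{n_j}$. For small $p$, there is thus a pick within $\rho/2$ of $h_m(0)$ except with probability $C\sqrt p$.

Now suppose that $s\rho$ is at distance at least $5\cdot2^j\rho$ from every $h_m(0)$, where $j\le j_1$. Each horizon moves by at most $2^j\rho$ on $U_j$, so all the cells available to $s$ in test $j$ are empty. There are at most $5^{n_j}$ label sequences. Hence $s$ passes with probability at most $(10\sqrt p)^{n_j}$.

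At most $21\cdot2^jK$ candidates lie within $5\cdot2^{j+1}\rho$ of some $h_m(0)$. The expected number of spurious picks at tolerance $5\rho$ is therefore at most

$$\sum_{j\ge0}21\cdot2^jK\,(10\sqrt p)^{n_j}+(2+T/\rho)(10\sqrt p)^{n_{j_1}} .$$

If $p$ is small and $n_{j_1}\ge2\log(2+T/\rho)$, this is at most $CKp^{1/4}$.

Choose $p$ so that the total expected number of errors is at most $\delta K$, and then choose $B$ by Lemma 5. We have $r_*\le\rho\le Cr_*$ and $n_{j_1}\ge N/(4b)^d\ge cN/N_*$. The hypothesis on $N$ therefore gives the required bound on $n_{j_1}$. $\square$

## Appendix B

### B.1. A random horizon

Fix an integer $J\ge0$, and let $m_j=2^j\lceil\xi\rceil$ for $0\le j\le J$. Place independent random variables, with a fixed smooth density supported in $(0,1)$, at the nodes of the mesh $m_j\mathbb Z^d$. Let $\eta_j$ be $\alpha_j$ times their multilinear interpolant. The levels $j$ are independent, and

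$$\alpha_j=\begin{cases}a2^{j\beta},&\beta<1,\\ a2^j\big(2^{-j/4}+2^{-(J-j)/4}\big),&\beta=1,\ d=2,\\ a2^j\big(2^{-j/4}+(J+1)^{-1}\big),&\beta=d=1.\end{cases}$$

The term $(J+1)^{-1}$ shares the dip equally among the scales, as in [10].

With $x=\|u-v\|_\infty/\xi$, we have $|\eta_j(u)-\eta_j(v)|\le2\alpha_j\min\{1,2^{-j}x\}$. Summing over $j$, we can fix $a=a(\beta)>0$ so that $\eta=\sum_j\eta_j$ always satisfies

$$|\eta(u)-\eta(v)|\le x^\beta/2,\qquad 0\le\eta\le C2^{J\beta}. \tag{11}$$

Moreover, $\alpha_0\asymp1$ and $\alpha_{j+1}\asymp\alpha_j$. We put $\alpha_{J+1}=\alpha_J$. At every trace one interpolation weight is at least $1/4$, so $\eta_j(u)$ has a density bounded by $C/\alpha_j$.

Let primes denote an independent copy. Formula (3) defines $g_\tau$ for all $\tau\ge0$. For $\tau,\tau'\ge0$, set

$$R_0^u(\tau,\tau')=\langle g_\tau,g_{\tau'}\rangle,\qquad R_{j+1}^u(\tau,\tau')=\mathbb E\,R_j^u\big(\tau+\eta_j(u),\tau'+\eta_j'(u)\big).$$

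For such kernels write $\|V\|_1=\sup_{u,\tau'}\int_0^\infty|V^u(\tau,\tau')|\,d\tau$. We claim that, for $0\le j\le J+1$,

$$|R_j^u|\le C\alpha_j^{-2\nu-1},\qquad \|R_j^2\|_1\le C\alpha_j^{-4\nu-1}. \tag{12}$$

Indeed, $R_j^u$ is the correlation kernel of the pulses (3) with $\phi$ replaced by

$$\phi_j(k)=\phi(k)\prod_{i<j}\mathbb E\,e^{-(\mathrm ik+\varepsilon|k|)\eta_i(u)} .$$

Each nodal variable contributes a factor of modulus at most one. For $j\ge1$, take a node of level $j-1$ with weight at least $1/4$, and integrate by parts against its smooth density. For $j=0$, use (4). In both cases,

$$|\phi_j(k)|\le C|k|^\nu(1+\alpha_j|k|)^{-\nu-1}.$$

Integrating $|\phi_j|^2$ gives the first bound in (12). For the second, fix $\tau'$ and apply the inequality

$$\int_0^\infty\Big|\int_0^\infty F(k)e^{-(\mathrm i+\varepsilon)k\tau}dk\Big|^2d\tau\le2\pi\int_0^\infty|F(k)|^2dk \tag{13}$$

with $|F|\le|\phi_j|^2$. For $\varepsilon=0$, (13) follows from Plancherel's theorem. For $\varepsilon>0$, use Plancherel's theorem for the Mellin transform. The multiplier is $(\mathrm i+\varepsilon)^{-1/2-\mathrm iy}\,\Gamma(\frac12+\mathrm iy)$, whose squared modulus is at most $\pi e^{\pi|y|}/\cosh\pi y\le2\pi$.

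### B.2. The exponential moment

Let $\Omega\subset\mathbb Z^d$ be finite, and let $h_0\ge0$ be a deterministic function on $\Omega$. For $0\le l\le J$ define

$$S_l=\lambda\sum_{u\in\Omega}R_l^u\Big(h_0(u)+\sum_{j\ge l}\eta_j(u),\ h_0(u)+\sum_{j\ge l}\eta'_j(u)\Big),$$

$$\mathcal E_l=\Lambda^2\sum_{l\le i\le j\le J}2^{(i+j)d}\alpha_i^{-4\nu-1}\alpha_j^{-1}.$$

**Proposition 6.** *There is $c_0>0$ such that, for every real $t$ with $t^2\mathcal E_l\le c_0$,*

$$\log\mathbb E\,e^{tS_l}\le C\,|t|\sqrt{\mathcal E_l}\ \frac{|\Omega|}{m_J^d}.$$

*Proof.* We start with an elementary inequality. Suppose that variables $Y_P$, bounded by $C$, can be split into four classes, each consisting of independent variables. We have $\mathbb Ee^{4Y_P}\le\exp(4\mathbb EY_P+C\mathbb EY_P^2)$. Hölder's inequality then gives

$$\mathbb E\exp\sum_PY_P\le\exp\sum_P\big(\mathbb EY_P+C\,\mathbb EY_P^2\big). \tag{14}$$

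The coefficient of $\mathbb EY_P$ is exactly one, which allows (14) to be iterated over many scales.

We construct kernels $V_j^u\ge0$, starting from $V_l=0$, such that the functionals

$$\Phi_j(h,h')=\sum_{u\in\Omega}\big(t\lambda R_j^u+V_j^u\big)(h(u),h'(u))$$

satisfy, for all deterministic $h,h'\ge0$ and $l\le j\le J$,

$$\mathbb E\exp\Phi_j(h+\eta_j,h'+\eta_j')\le\exp\Phi_{j+1}(h,h'). \tag{15}$$

Along with them we construct numbers $W_j$, starting from $W_l=0$, such that

$$\|V_j\|_1\le\xi^{-d}W_j,\qquad V_j^u\le C\xi^{-d}W_j/\alpha_j . \tag{16}$$

Put $e_j=2^{jd}W_j/\alpha_j$. As part of the induction, suppose that $e_l+\dots+e_j\le1$.

Split $\Phi_j(h+\eta_j,h'+\eta'_j)$ into sums $Y_P$ over the half-open cubes $P$ of the mesh $m_j\mathbb Z^d$. Cubes whose indices have the same parities share no nodes, so their sums are independent.

The quantity $(\Lambda2^{jd}\alpha_j^{-2\nu-1})^2$ is a diagonal term of $\mathcal E_l$. Hence (12) and (16) give $|Y_P|\le C(|t|\sqrt{\mathcal E_l}+e_j)\le C$. By the Cauchy–Schwarz inequality and the positivity of $V_j$,

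$$Y_P^2\le2t^2\lambda^2m_j^d\sum_{u\in P\cap\Omega}(R_j^u)^2+Ce_j\sum_{u\in P\cap\Omega}V_j^u .$$

Thus (14) proves (15) with

$$V_{j+1}^u(\tau,\tau')=\mathbb E\Big[(1+Ce_j)V_j^u+Ct^2\lambda^2m_j^d(R_j^u)^2\Big]\big(\tau+\eta_j(u),\tau'+\eta_j'(u)\big).$$

Averaging over nonnegative shifts does not increase $\|\cdot\|_1$. Since $\eta_j(u)$ has density at most $C/\alpha_j$, the average is also bounded pointwise by $C/\alpha_j$ times the norm of the bracket. By (12), the bounds (16) hold at level $j+1$ with

$$W_{j+1}=(1+Ce_j)W_j+Ct^2\Lambda^22^{jd}\alpha_j^{-4\nu-1}.$$

The constant in (16) comes only from the density bound, so it does not grow with $j$.

Because $e_l+\dots+e_j\le1$, the recursion yields

$$W_{j+1}\le Ct^2\Lambda^2\sum_{i=l}^j2^{id}\alpha_i^{-4\nu-1}.$$

It follows that $e_l+\dots+e_{j+1}\le Ct^2\mathcal E_l$, which is at most one if $c_0$ is small. This closes the induction.

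Now integrate out the levels $l,\dots,J$ in this order, using (15). By (12) and (16),

$$\log\mathbb Ee^{tS_l}\le\Phi_{J+1}(h_0,h_0)\le C\big(|t|\sqrt{\mathcal E_l}+t^2\mathcal E_l\big)\frac{|\Omega|}{m_J^d}.\qquad\square$$

We next evaluate $\mathcal E_0$. For $\beta<1$ it is a constant times

$$\Lambda^2\sum_{j\le J}2^{j(d-\beta)}\sum_{i\le j}2^{i\beta q}.$$

For $\beta=1$ we have $\alpha_i\ge a2^{3i/4}$ and $4\nu+1\ge5$, so the sum over $i$ is bounded by a convergent geometric series. The remaining sum $\sum_j2^{jd}/\alpha_j$ is at most $C2^J$ when $d=2$, and at most $C(J+1)^2$ when $d=1$. Therefore

$$\mathcal E_0\le C\Lambda^2\Psi(2^J)^2\quad(\beta<d),\qquad \mathcal E_0\le C\Lambda^2(J+1)^2\quad(\beta=d=1). \tag{17}$$

Let $\mathbb P_{h_0}$ be the law of the traces in $\Omega$ for the random horizon $h_0+\eta$ and amplitude $\sqrt\lambda$. Let $\mathbb P_\emptyset$ be the law of pure noise. The Gaussian likelihood formula gives $\mathbb E_\emptyset(d\mathbb P_{h_0}/d\mathbb P_\emptyset)^2=\mathbb Ee^{S_0}$. If $\mathcal E_0\le c_0$, Jensen's inequality and Proposition 6 bound the Kullback–Leibler divergence:

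$$\mathrm{KL}(\mathbb P_{h_0}\|\mathbb P_\emptyset)\le C\sqrt{\mathcal E_0}\,|\Omega|/m_J^d. \tag{18}$$

When $h_0$ is random and independent of $\eta$, its mutual information with the data is at most the average of these divergences. It therefore obeys the same bound.

### B.3. Proof of Theorem 2

Let $\kappa$ be a small constant, and choose $J$ with $\kappa\ell_*/2<2^J\le\kappa\ell_*$. This is possible for small $\Lambda$, because $\Psi(\ell)\le C\ell^{d-\beta}$. The same inequality gives $\lambda N_*=\ell_*^d/\Psi(\ell_*)\ge cr_*$. By (6) and (17),

$$\mathcal E_0\le C\kappa^{d-\beta}.$$

We take $\kappa$ small enough that $4\mathcal E_0\le c_0$ and $\eta\le r_*/2$.

*Part (a).* Let $B$ be a large integer. Let $h_0$ be the multilinear interpolant of independent variables, uniform on $[0,(B2^J)^\beta/4]$, on the mesh $Bm_J\mathbb Z^d$. By (11), $h=h_0+\eta$ satisfies (2). It takes values in $[0,T]$ if $B\kappa\le1$.

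Let $\Omega$ be a large cube made of cubes $P$ of this mesh. Let $\mathcal I_P$ be the mutual information between the data on $\Omega$ and the nodal values of $P$. For independent variables, the individual mutual informations with the data sum to at most the joint one. Applying this to each parity class and using (18), we find that the average of $\mathcal I_P$ is at most $CB^d\sqrt{\mathcal E_0}$.

Let $\hat h(u)$ be any estimate of $h(u)$, where $u\in P$. The event $|\hat h(u)-h(u)|\le2^{J\beta}$ implies $|\hat h(u)-h_0(u)|\le C2^{J\beta}$. If the data were independent of the nodal values of $P$, the latter event would have probability at most $CB^{-\beta}$. Pinsker's inequality and concavity therefore give

$$\frac1{|\Omega|}\sum_{u\in\Omega}\mathbb P\big(|\hat h(u)-h(u)|\le2^{J\beta}\big)\le CB^{-\beta}+C\big(B^d\sqrt{\mathcal E_0}\big)^{1/2}. \tag{19}$$

Choose $B$, and then $\kappa$, so that the right side is at most $\delta/2$.

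Given an estimator based on $U$, apply it to every translate $u+U\subset\Omega$. As $\Omega$ grows, the fraction of such $u$ tends to one. By (19), some translate and some admissible horizon give a success probability of at most $\delta$. Since $2^{J\beta}\ge cr_*$, part (a) follows. From now on $\kappa$ is fixed, so $m_J^d\asymp N_*$.

*Part (b).* Take $\Omega=U$, and let $h_0$ be a constant drawn uniformly from $[0,T/2]$. Its mutual information with the data is at most $CN/N_*$.

Success implies $|\hat h-h_0|\le2\sqrt{Tr_*}$. Under independence this event has probability at most $8\sqrt{r_*/T}$. By data processing for the divergence, the success probability is at most

$$\frac{CN/N_*+\log2}{\frac12\log(T/r_*)-\log8}.$$

The hypotheses make this at most $\delta$.

*Part (c).* Take $h=\eta$, and let $\mathbf g=(g_{h(u)})_{u\in\Omega}$. For $s>0$, let $\mathcal D(s)$ be the divergence of the law of $\sqrt s\,\mathbf g+\mathbf w$ from pure noise.

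The identity of Guo, Shamai and Verdú [17] states that the derivative in $s$ of the mutual information in this channel is half the minimum mean squared error. That mutual information equals $\frac s2\mathbb E\|\mathbf g\|^2-\mathcal D(s)$. Hence

$$\mathcal D'(s)=\tfrac12\,\mathbb E\big\|\mathbb E[\mathbf g\mid\sqrt s\,\mathbf g+\mathbf w]\big\|^2,$$

which is nondecreasing in $s$. Proposition 6 with $t=2$ gives

$$\lambda\mathcal D'(\lambda)\le\mathcal D(2\lambda)\le C|\Omega|/N_* .$$

So the Bayes estimator of $\sqrt\lambda\,\mathbf g$ improves on the estimate zero by at most $C/N_*$ per trace. By (3) and (4), each noise-free trace has squared norm of order $\lambda$. Averaging over translates as in part (a) completes the proof. $\square$

### B.4. Proof of Theorem 4

Inequality (19) also holds when $d=\beta=1$. Fix $B$ as before, and take

$$J=\big\lfloor\min\{\kappa/\Lambda,\ \log_2(\kappa T)\}\big\rfloor$$

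with $\kappa$ small. The hypotheses ensure $J\ge1$. The horizon $h_0+\eta$ takes values in $[0,T]$, and (17) gives $\mathcal E_0\le C\kappa^2$. The argument for Theorem 2(a) now applies at tolerance $2^J\ge c\min\{T,e^{c/\Lambda}\}$. $\square$

## Appendix C

**Proof of Theorem 3(a).** Choose $i$ with $6\rho\le2^i<12\rho$. Give the pick $s\rho$ the sign of

$$b^{-d/2}\sum_{u\in U_0}\langle y_u,f_{i,s\rho}\rangle .$$

Fix a candidate with $|s\rho-h_m(0)|\le5\rho$. Then $|s\rho-h_m(u)|\le2^i$ throughout $U_0$. By (10) and the separation, the mean of this statistic has the polarity of reflector $m$, and its square is at least

$$c\lambda b^d\rho^{-2\nu-1}\ge c\Lambda(B\ell_*)^{d-(2\nu+1)\beta}\ge cB^{d-(2\nu+1)\beta}.$$

The last step uses $\Psi(\ell)\asymp\ell^{d-(2\nu+1)\beta}$, which holds for $\beta<\beta_c$. The exponent is positive and the variance is bounded. For large $B$, the sign is therefore wrong with probability at most $\delta/11$. There are at most $11K$ such candidates. $\square$

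**Proof of Theorem 3(b).** Use the horizon $h=\eta$ of Section B.3, with $\Omega=U$ and $h_0=0$. Let $\mathcal L_\pm$ be the likelihood ratios against pure noise for the two signs. The Gaussian likelihood formula gives

$$\mathbb E_\emptyset(\mathcal L_+-\mathcal L_-)^2=4\,\mathbb E\sinh S_0 .$$

It suffices to make this arbitrarily small, since it controls the total variation distance between the two laws. We do so by showing that the law of $S_0$ is nearly symmetric.

*Truncation.* Proposition 6 gives $\mathbb Ee^{\pm2S_0}\le e^{CL}$. Let $\psi_H$ be the continuous function that equals $\sinh$ on $[-H,H]$ and is constant on each side of that interval. It is odd and $e^H$-Lipschitz, and

$$\mathbb E|\sinh S_0-\psi_H(S_0)|\le2e^{CL-H}. \tag{20}$$

*Coarse levels.* The variable $S_l$ is the conditional mean of $S_0$ given the levels $j\ge l$ of both copies. Since $\beta>\beta_c$, the terms $2^{id}\alpha_i^{-4\nu-1}$ are bounded by a decaying geometric sequence. Also $\Lambda^2\sum_j2^{jd}/\alpha_j\le C\Lambda^2\ell_*^{d-\beta}\le C$. Hence $\mathcal E_l\le C2^{-2cl}$.

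Apply Proposition 6 with $t=\pm\sqrt{c_0/\mathcal E_l}$. Jensen's inequality then gives

$$\mathbb E|S_l|\le CL\,2^{-cl}. \tag{21}$$

*Fine levels.* Condition on the levels $j\ge l$. Then $S_0-S_l=\sum_PY_P$, where $P$ ranges over the cubes of the mesh $m_l\mathbb Z^d$. The $Y_P$ are centered, and $|Y_P|\le x:=C\Lambda2^{ld}$. Two families of cubes give independent variables if no cube of one touches a cube of the other.

Let $V$ be the sum of the conditional variances of the $Y_P$. Let $s^2\le9V$ be the conditional variance of their sum. By the Cauchy–Schwarz inequality, (12) and the density bound for $\eta_J(u)$,

$$\mathbb EV\le C\lambda^2m_l^dN/\alpha_J\le CL\,2^{ld}.$$

We use normal approximation under local dependence [18, Section 3]. For centered variables with a dependency graph of bounded degree, the Wasserstein distance from $s^{-1}\sum_P Y_P$ to the standard normal law is at most

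$$Cs^{-3}\sum_P\mathbb E|Y_P|^3+Cs^{-2}\Big(\sum_P\mathbb EY_P^4\Big)^{1/2}.$$

The conditional distance from $S_0-S_l$ to $\mathcal N(0,s^2)$ is thus at most $CxV/s^2$. It is also at most $2s$, and hence at most $C(xV)^{1/3}$.

An odd function has mean zero under a centered normal law. Combining this with (20) and (21), we obtain

$$|\mathbb E\sinh S_0|\le2e^{CL-H}+Ce^H\Big(L2^{-cl}+\big(\Lambda L4^{ld}\big)^{1/3}\Big).$$

Choose $H$ large, then $l$ large, and finally $\Lambda_0$ small. The last choice also ensures $l\le J$. The right side is then as small as required. $\square$
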